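# The Arithmetic of Summary Statistics and the Accuracy of Neural Posterior Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural posterior estimation (NPE), neural likelihood estimation (NLE), approximate Bayesian computation (ABC) and Bayesian synthetic likelihood (BSL) are expected to share one Gaussian limit, whose precision is the Godambe information of the summaries. We ask whether NPE can do better with the same summaries, and show that for count data it can. We prove a Bernstein–von Mises theorem for the exact posterior given an average of counts. Its precision is determined by the integer relations among the values averaged, and can equal the Fisher information of the full data. NPE with a deep network attains this limit from $n^{\varepsilon}$ simulations, for any $\varepsilon>0$, where $n$ is the sample size. ABC at any polynomial cost does not. Neither does any method with a polynomial Lipschitz constant in the summary, and we find the exact Kullback–Leibler loss that such methods must incur. Under a polynomial Lipschitz constraint, NPE remains calibrated but converges to the Godambe limit instead of its target. For finitely supported data we locate the sharp transition between the two limits.

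## 1 Introduction

Simulation-based Bayesian methods usually reduce the data to a vector of summaries and then approximate the posterior given that vector, called the partial posterior. ABC keeps the simulations that fall near the observed summary, and BSL (Wood, 2010) treats the summary as Gaussian. NPE (Papamakarios and Murray, 2016) and NLE (Papamakarios et al., 2019) fit a conditional density to simulated pairs of parameters and summaries.

Existing theory gives these methods the same limit. If $B$ is the derivative of the mean of the summaries and $V/n$ is their variance, the limit is Gaussian with variance $\Sigma^{-1}/n$, where $\Sigma=B^\top V^{-1}B$ is the Godambe information. This was shown for the partial posterior by Clarke and Ghosh (1995), for ABC by Frazier et al. (2018) and Li and Fearnhead (2018), and for BSL by Frazier et al. (2023). Frazier, Kelly, Drovandi and Warne (2024) assume this limit for the partial posterior, transfer it to NPE and NLE, and conclude that the neural methods match ABC and BSL in accuracy. More recent guarantees address learned summaries and simulation budgets (Li and Tang, 2026; Zhai et al., 2026). To our knowledge, nobody has asked whether NPE can be strictly *more* accurate than ABC and BSL when all three receive the same summaries.

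Our first contribution is to find the limit of the partial posterior for averages of independent counts. The known results rest on local limit theorems for continuous or lattice summaries. An average such as $n^{-1}\sum_i\sqrt{y_i}$ is neither. We show that the limit is still Gaussian, but has a precision $\Sigma_*\ge\Sigma$ that depends on the arithmetic of the summary.

Our second contribution is to determine which limit NPE reaches. With unrestricted ReLU networks it reaches $\Sigma_*$, using far fewer simulations than observations. With a polynomial bound on the Lipschitz constant it reaches $\Sigma$, however many simulations are used. We assume nothing about the accuracy of the fitted density. For data taking $r+1$ values and $d_s$ summaries, the change occurs at Lipschitz constant $n^{r/(2d_s)}$.

Our last contribution is a comparison of methods. For unbounded counts, ABC cannot improve on $\Sigma$ at any polynomial cost. NLE with Gaussian mixtures of polynomially bounded precision cannot recover the partial posterior, whatever network drives the mixture.

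Several of the ideas we use are known. That one irrational sum can encode a multiset is familiar from work on set-valued inputs to networks (Zaheer et al., 2017; Amir et al., 2023), and Wagstaff et al. (2019) stress the role of continuity there. The influence of Diophantine approximation on the central limit theorem is studied by Bobkov (2018) and Dolgopyat and Fernando (2023). Le Cam and Yang (1988) treat local asymptotic normality under loss of information. Our networks combine the folding construction of Telgarsky (2016) with Kronecker's theorem, which Yarotsky (2021) used for function approximation.

Section 2 gives an example and Section 3 the setup. Section 4 contains the results for NPE, Section 5 the sharp threshold, and Section 6 the results for NLE and ABC. Section 7 discusses limitations. Proofs are in the appendices.

## 2 Motivating Example

Let $y_1,\dots,y_n$ be Poisson with mean $\theta$. Summarize them by the empirical Laplace transform at one, $S_n=n^{-1}\sum_i e^{-y_i}$. Writing $\mathcal I=1/\theta$ for the Fisher information, direct calculation gives
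$$\frac{\Sigma}{\mathcal I}=\frac{x}{e^x-1},\qquad x=(1-e^{-1})^2\,\theta .$$
By the usual standard this is a poor summary. However, $e$ is transcendental, so $S_n$ determines the histogram of the sample and is sufficient.

Sufficiency alone does not show that a method trained on simulations can use the extra information, since simulated summaries almost never coincide with the observed one. We show that NPE can use it, and that ABC at polynomial cost cannot. Both give calibrated intervals, whose lengths are compared in Table 1.

| $\theta$ | 1 | 5 | 10 | 20 |
|---|---|---|---|---|
| $(\mathcal I/\Sigma)^{1/2}$ | 1.11 | 1.79 | 3.65 | 19.2 |

*Table 1. Limiting length of ABC credible intervals relative to those of unrestricted NPE, using the same summary.*

The effect does not require sufficiency. For $S_n=n^{-1}\sum_i\sqrt{y_i}$, the samples $(0,4)$ and $(1,1)$ have the same summary. Yet $S_n$ reveals the separate coefficients of $1,\sqrt2,\sqrt3,\sqrt5,\dots$, and we will find that $\Sigma<\Sigma_*<\mathcal I$ at every $\theta$.

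## 3 Setup: Averages of Counts

Let $y_1,\dots,y_n$ be independent with mass function $f_{\theta_0}$, where $\theta_0\in\Theta\subset\mathbb R^d$. The sample space $\mathcal Y$ is either $\{0,1,2,\dots\}$ or $\{0,\dots,r\}$. The prior density is $p$. For a function $\psi$ on $\mathcal Y$ write $\bar\psi=n^{-1}\sum_i\psi(y_i)$. The summary is $S_n=\bar\varphi$ for a fixed $\varphi:\mathcal Y\to\mathbb R^{d_s}$. Put
$$b(\theta)=E_\theta\varphi(y_1),\qquad V(\theta)=\mathrm{Var}_\theta\,\varphi(y_1),\qquad B(\theta)=\partial b(\theta)/\partial\theta^\top .$$

The partial posterior $\Pi(\cdot\mid s)$ has density $\pi(\theta\mid s)\propto p(\theta)P_\theta(S_n=s)$. ABC with tolerance $\rho>0$ draws $(\theta,S')$ from the prior and the model, and accepts it with probability $e^{-|S'-s|/\rho}$. Its posterior $\Pi_\rho(\cdot\mid s)$ has density
$$\pi_\rho(\theta\mid s)\propto p(\theta)\,E_\theta\, e^{-|S'-s|/\rho}.$$
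We set $\Pi_0=\Pi$. NPE and NLE are trained on $N$ independent pairs $(\theta^i,S^i)$ drawn from the prior and the model.

The symbol $\mathbb E$ denotes expectation over $\theta_0\sim p$, the observed data and the training data. Total variation is $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and KLD is the Kullback–Leibler divergence. Positive constants $c,C$ do not depend on $n$ and may change between occurrences.

## 4 Neural Posterior Estimation

### 4.1 Definitions and preliminaries

**Definition 1.** A *move* is a finitely supported $v:\mathcal Y\to\mathbb Z$ with $\sum_yv_y=0$. Write $v(\psi)=\sum_yv_y\psi(y)$. A *relation* is a move with $v(\varphi)=0$. Let
$$\mathcal H=\{\psi:\mathcal Y\to\mathbb R\ :\ v(\psi)=0\text{ for every relation }v\}.$$

A move is a difference of two histograms of equal size. Thus $\mathcal H$ consists of the functions whose sample means are determined by $S_n$. It contains the constants and the coordinates of $\varphi$.

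**Definition 2.** Let $\mathcal G$ be $\mathcal H$ or $\mathrm{span}(1,\varphi)$. Let $\sigma_{\mathcal G}$ be the coordinatewise projection of the score $\nabla\log f_{\theta_0}$ onto $\mathcal G\cap L^2(f_{\theta_0})$. Put
$$\Sigma_{\mathcal G}(\theta_0)=E_{\theta_0}\sigma_{\mathcal G}\sigma_{\mathcal G}^\top,\qquad \Delta_{\mathcal G}=\sqrt n\,\bar\sigma_{\mathcal G},\qquad 
\mathcal N_{\mathcal G}=N\big(\theta_0+n^{-1/2}\Sigma_{\mathcal G}^{-1}\Delta_{\mathcal G},\ \Sigma_{\mathcal G}^{-1}/n\big).$$
We write $\Sigma,\Delta,\mathcal N_n$ for these objects when $\mathcal G=\mathrm{span}(1,\varphi)$, and $\Sigma_*,\Delta_*,\mathcal N_n^*$ when $\mathcal G=\mathcal H$.

In the first case $\sigma_{\mathcal G}=B^\top V^{-1}(\varphi-b)$, so $\Sigma$ is the Godambe information. We always have $\Sigma\le\Sigma_*\le\mathcal I$. Since $\Delta_{\mathcal G}\Rightarrow N(0,\Sigma_{\mathcal G})$, the credible ellipsoids of both Gaussians have nominal asymptotic coverage.

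A *network with $U$ units* has $U$ ordered ReLU units. Each receives an affine function of the input and of the earlier units, and the outputs are affine in the input and all units. This includes every feedforward architecture with at most $U$ units.

**Definition 3 (NPE).** Fix $\lambda$ so that the eigenvalues of $\Sigma$ and $\mathcal I$ lie in $[1/\lambda,\lambda]$ throughout $\Theta$. The class $\mathcal Q(U,L)$ consists of the conditional laws
$$Q(\cdot\mid s)=N\{m(s),\ \Omega(s)^{-1}/n\},$$
where $m$ and the symmetric matrix $\Omega$ are the outputs of a network with $U$ units and Lipschitz constant at most $L\in(0,\infty]$. The output $m$ is clipped to the box $\Theta$. The entries of $\Omega$ are clipped to $[-\lambda,\lambda]$, and then its eigenvalues to $[1/\lambda,\lambda]$. The NPE $\widehat Q_N$ is any measurable choice in $\mathcal Q(U,L)$ that minimizes $-N^{-1}\sum_i\log q(\theta^i\mid S^i)$ to within $1/n$.

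This is the usual one-shot NPE. It is not told the function $\varphi$, or that the data are discrete.

### 4.2 Statistical guarantees for NPE

**Assumption 1.** The set $\Theta$ is a compact box with nonempty interior, on which $p$ is positive and continuous. On a neighborhood of $\Theta$, $f_\theta(y)$ is positive and infinitely differentiable in $\theta$, with $f_\theta(y)\le Ce^{-cy}$ and $|\nabla\log f_\theta(y)|\le C(1+y)$. Each higher derivative of $\log f_\theta(y)$ is bounded there by a polynomial in $y$.

**Assumption 2.** The function $\varphi$ has polynomial growth. On $\Theta$, $b$ is injective, $B$ has full column rank and $V$ is nonsingular.

Assumption 1 covers the binomial, Poisson and negative binomial models away from their boundaries. Our first result needs no arithmetic condition.

**Theorem 1.** *Under Assumptions 1–2, for every interior $\theta_0$,*
$$d_{\rm TV}\{\Pi(\cdot\mid S_n),\mathcal N_n^*\}\to0\quad\text{in }P_{\theta_0}\text{-probability}.$$

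*Remark 1.* If $\varphi$ is integer valued, then $\mathcal H=\mathrm{span}(1,\varphi)$ and we recover the classical limit. If there are no relations, then $\Sigma_*=\mathcal I$. Whenever $\Sigma_*\ne\Sigma$, the Gaussian limit assumed in Theorem 2 of Frazier et al. (2024) fails, although the model is correct and $S_n$ is asymptotically normal.

To study what can be learned from simulations, we need to know how close a move can come to being a relation. Call vectors $\alpha_1,\dots,\alpha_r$ that span $\mathbb R^k$, with $r>k$, *extremal* if for every $\varepsilon>0$ there is $c>0$ such that
$$\Big|\sum_ju_j\alpha_j\Big|\ge c\,|u|^{-(r-k)/k-\varepsilon}\qquad\text{for all }u\in\mathbb Z^r\setminus\{0\}.\tag{1}$$

**Assumption 3.** The space $\mathcal Y$ is infinite. We have $\varphi=(\varphi',\varphi'')$, where $\varphi'$ is integer valued or absent, and $\varphi''$ takes values in $\mathbb R^k$, $k\geq1$. Moreover:

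1. For arbitrarily large $r$ there are moves $v^1,\dots,v^r$ with $v^j(\varphi')=0$ and with $v^1(\varphi''),\dots,v^r(\varphi'')$ extremal.
2. For every $\varepsilon>0$ there is $C$ such that $|v(\varphi)|\ge H^{-Ce^{\varepsilon R}}$ whenever $v$ is a move supported in $\{0,\dots,R\}$, has entries bounded by $H\ge2$, and is not a relation.
3. For each $\theta$, the functions of polynomial growth in $\mathcal H$ are dense in $\mathcal H\cap L^2(f_\theta)$.

*Remark 2.* Appendix A verifies Assumption 3 for $\varphi''(y)=e^{-y}$, and for $\varphi''(y)=y^\beta$ with $\beta>0$ rational and not an integer. In both cases $\varphi'$ may contain any finite set of ordinary moments $y,y^2,\dots$

**Theorem 2.** *Let Assumptions 1–3 hold. Fix any $\kappa>0$, and take $U=\lceil n^\kappa\rceil$ and $N\ge n^{4\kappa}$.*

*(a) If $L=\infty$, then $\mathbb E\,d_{\rm TV}\{\widehat Q_N(\cdot\mid S_n),\mathcal N_n^*\}\to0$.*

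*(b) If $L\to\infty$ and $L\le n^A$ for some fixed $A$, then $\mathbb E\,d_{\rm TV}\{\widehat Q_N(\cdot\mid S_n),\mathcal N_n\}\to0$.*

*Remark 3.* The reason for (a) is that, for any $\psi\in\mathcal H$, there is a frequency $t$ for which $t^\top\varphi(y)$ is close, modulo one, to a small multiple of $\psi(y)$ plus a constant. This holds on all counts likely to occur. One periodic function therefore converts $S_n$ into $\bar\psi$, and a deep network computes it with about $\log|t|$ units. The size of the budget also reflects the smoothness of the model in $\theta$.

### 4.3 The impact of smoothness on NPE

Frazier et al. (2024, Assumption 6) require the approximate posterior to be Lipschitz in the summary, in total variation. The next result gives the price of that requirement for every method, even when the constant may grow polynomially. Define
$$\mathfrak D=\frac12\int_\Theta\log\frac{\det\Sigma_*(\theta)}{\det\Sigma(\theta)}\,p(\theta)\,d\theta .$$

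**Theorem 3.** *Let Assumptions 1–3 hold. Let $Q_n(\cdot\mid s)$ be any conditional laws, possibly random but independent of $\theta_0$ and the observed data. Suppose that, for some fixed $A\ge1$,*
$$d_{\rm TV}\{Q_n(\cdot\mid s),Q_n(\cdot\mid s')\}\le n^A|s-s'|\qquad(|s|,|s'|\le n).\tag{2}$$
*Then*
$$\liminf_n\ \mathbb E\,\mathrm{KLD}\{\Pi(\cdot\mid S_n)\,\|\,Q_n(\cdot\mid S_n)\}\ge\mathfrak D,$$
*and some sequence satisfying (2) attains this bound. If $\mathfrak D>0$, then also $\liminf_n\mathbb E\,d_{\rm TV}\{\Pi(\cdot\mid S_n),Q_n(\cdot\mid S_n)\}>0$.*

*Remark 4.* A member of $\mathcal Q(U,\infty)$ satisfies (2) if its depth is bounded and its width and weights are polynomial in $n$. When $\mathfrak D>0$, no number of simulations brings such an NPE close to its target. By Theorem 2(b), a divergence that fails to vanish need not indicate poor coverage.

## 5 The Choice of $\mathcal Q$: A Sharp Threshold

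When the data take finitely many values, the transition occurs at a polynomial scale.

**Assumption 4.** We have $\mathcal Y=\{0,\dots,r\}$ with $r>d_s$, and the vectors $\varphi(y)-\varphi(0)$, $1\le y\le r$, are extremal in $\mathbb R^{d_s}$.

This holds for Lebesgue-almost every $\varphi$, for $\varphi(y)=e^{-y}$, and for scalar $\varphi$ when these differences are algebraic and linearly independent over $\mathbb Q$. There are then no nonzero relations, so $\Sigma_*=\mathcal I$.

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold, and let $a>0$. Run NPE with $U,N$ as in Theorem 2 and $L=n^a$. Run ABC with $\rho=n^{-1/2-a}$. Put*
$$\mathcal N'_n=\begin{cases}\mathcal N_n,&a<r/(2d_s),\\ \mathcal N_n^*,&a>r/(2d_s).\end{cases}$$
*In either case $\mathbb E\,d_{\rm TV}\{\widehat Q_N(\cdot\mid S_n),\mathcal N_n'\}\to0$, and $d_{\rm TV}\{\Pi_\rho(\cdot\mid S_n),\mathcal N_n'\}\to0$ in probability at every interior $\theta_0$.*

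*Remark 5.* The information jumps from $\Sigma$ to $\mathcal I$ at a single exponent. For binomial data with two trials and $\varphi(y)=\sqrt y$, the critical Lipschitz constant is $n$ and the critical tolerance is $n^{-3/2}$. Thus the familiar rule that all tolerances $o(n^{-1/2})$ give the same ABC limit (Frazier et al., 2018, Theorem 2) does not extend to non-lattice discrete sums without a lower bound on the tolerance.

## 6 Neural Likelihood and ABC

We return to unbounded counts.

**Theorem 5.** *Let Assumptions 1–3 hold and fix $A\geq1$.*

*(a) Suppose $\rho_n=o(n^{-1/2})$ and the expected acceptance probability of ABC is at least $n^{-A}$. Then $d_{\rm TV}\{\Pi_{\rho_n}(\cdot\mid S_n),\mathcal N_n\}\to0$ in probability at every interior $\theta_0$.*

*(b) Suppose NLE uses a likelihood*
$$\widehat q_N(s\mid\theta)=\sum_jw_j(\theta)\,N\{s;\mu_j(\theta),V_j(\theta)\},$$
*where $|\mu_j|\le n^A$ and all eigenvalues of $V_j$ are at least $n^{-A}$. The number of components, their dependence on $\theta$, and $N$ are arbitrary. Then the NLE posterior obeys both lower bounds of Theorem 3.*

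Part (b) includes BSL with exact moments. The asymmetry between NPE and NLE arises because the summary is an input of the network in NPE, whereas here it enters NLE only through the Gaussian components.

*Remark 6.* The obstruction in (a) is not peculiar to our kernel. Take a scalar summary and accept/reject ABC with a preset tolerance and $N\le n^A$. The accepted set changes only when $S_n$ crosses one of $2N$ points. By Lemma 3(b), with probability tending to one it is unchanged by adding to $S_n$ noise of a sufficiently small polynomial size. By Lemmas 2 and 3(a), the posterior given that noisy summary has the limit $\mathcal N_n$.

## 7 Discussion

For count data, the information in a summary depends on how finely a method can read it. ABC pays for resolution with rejected simulations, while NPE pays only with a number of units logarithmic in the resolution. This is enough to give the two methods different asymptotic variances.

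The results have limits. The gain in Theorem 2(a) requires summaries stored to high precision, since noise of any polynomially small size removes it. It concerns a global minimizer of the training loss, as does the analysis of Frazier et al. (2024), and we do not claim that gradient descent finds one. For networks with moderate Lipschitz constants, the relevant statements are Theorems 2(b) and 3. Finally, the NPE guarantees are averaged over the prior, so they hold outside a set of parameters of vanishing prior mass. Dependent data and the critical exponent $a=r/(2d_s)$ remain open.

## References

Amir, T., Gortler, S., Avni, I., Ravina, R. and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.

Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

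Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.

Besicovitch, A. (1940). On the linear independence of fractional powers of integers. *J. London Math. Soc.* 15.

Bobkov, S. (2018). Central limit theorem and Diophantine approximations. *J. Theoret. Probab.* 31.

Clarke, B. and Ghosh, J. K. (1995). Posterior convergence given the mean. *Ann. Statist.* 23.

Dolgopyat, D. and Fernando, K. (2023). An error term in the central limit theorem for sums of discrete random variables. *Int. Math. Res. Not.*

Frazier, D., Kelly, R., Drovandi, C. and Warne, D. (2024). The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.

Frazier, D., Martin, G., Robert, C. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* 105.

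Frazier, D., Nott, D., Drovandi, C. and Kohn, R. (2023). Bayesian inference using synthetic likelihood: asymptotics and adjustments. *JASA* 118.

Gonek, S. and Montgomery, H. (2016). Kronecker's approximation theorem. *Indag. Math.* 27.

Gühring, I., Kutyniok, G. and Petersen, P. (2020). Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. *Anal. Appl.* 18.

Le Cam, L. and Yang, G. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16.

Li, R. and Tang, R. (2026). Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031.

Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika* 105.

Mahler, K. (1932). Zur Approximation der Exponentialfunktion und des Logarithmus, I. *J. Reine Angew. Math.* 166.

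Nesterenko, Yu. and Waldschmidt, M. (1996). On the approximation of the values of exponential function and logarithm by algebraic numbers. *Mat. Zapiski* 2. arXiv:math/0002047.

Papamakarios, G. and Murray, I. (2016). Fast ε-free inference of simulation models with Bayesian conditional density estimation. *NeurIPS*.

Papamakarios, G., Sterratt, D. and Murray, I. (2019). Sequential neural likelihood. *AISTATS*.

Schmidt, W. (1970). Simultaneous approximation to algebraic numbers by rationals. *Acta Math.* 125.

Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wagstaff, E., Fuchs, F., Engelcke, M., Posner, I. and Osborne, M. (2019). On the limitations of representing functions on sets. *ICML*.

Wilkinson, R. (2013). Approximate Bayesian computation (ABC) gives exact results under the assumption of model error. *Stat. Appl. Genet. Mol. Biol.* 12.

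Wood, S. (2010). Statistical inference for noisy nonlinear ecological dynamic systems. *Nature* 466.

Yarotsky, D. (2021). Elementary superexpressive activations. *ICML*.

Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R. and Smola, A. (2017). Deep sets. *NeurIPS*.

Zhai, P., Pachman, M., Shipley, P. and Kim, J. (2026). Two-way guidance: simultaneous learning of summary statistics for generative Bayes. arXiv:2610.12850.

## Appendix A Further Details for the Examples

We use four results from number theory.

- **Schmidt (1970).** Real algebraic numbers that are linearly independent over $\mathbb Q$ satisfy (1) with $k=1$.
- **Mahler (1932).** For fixed $m$ and $\varepsilon>0$, $|P(e)|\ge cH^{-m-\varepsilon}$ for every nonzero integer polynomial $P$ of degree at most $m$ and height at most $H$.
- **Nesterenko and Waldschmidt (1996, Theorem 4).** If $P$ is a nonzero integer polynomial of degree at most $m$, whose absolute coefficients sum to at most $T\ge3$, then $|P(e)|\ge\exp\{-1.3\cdot10^5m^2(\log T+m)\}$.
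- **Besicovitch (1940).** For distinct primes $p_i$, the products $\prod_ip_i^{j_i/w}$, $0\le j_i<w$, are linearly independent over $\mathbb Q$.

Let $\varphi'$ consist of integer polynomials of degree at most $m$. In Assumption 3(2) we may suppose $v(\varphi')=0$, since otherwise $|v(\varphi)|\ge1$.

**The summary $e^{-y}$.** Let $v^j$ be the coefficient sequence of $z^j(1-z)^{m+1}$. It is a move that annihilates $\varphi'$, and $v^j(\varphi'')=e^{-j}(1-e^{-1})^{m+1}$. Mahler's bound gives Assumption 3(1). The Nesterenko–Waldschmidt bound gives $|v(\varphi'')|\ge H^{-CR^3}$, which implies 3(2). There are no nonzero relations, so $\mathcal H$ contains all finitely supported functions and 3(3) holds.

**The summary $y^\beta$.** Let $w$ be the denominator of $\beta$. The values of $\varphi''$ at the primes are linearly independent over $\mathbb Q$. There are arbitrarily many linearly independent moves that are supported on primes and annihilate $\varphi'$. Schmidt's theorem gives 3(1).

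For 3(2), a nonzero $v(\varphi'')$ is an algebraic integer of degree at most $w^{o(R)}$, because there are $o(R)$ primes up to $R$. Its conjugates have modulus at most $HR^{1+\beta}$, and their product has modulus at least one. This gives the required bound.

For 3(3), call positive integers $y,y'$ equivalent if $(y/y')^\beta$ is rational. For each class $K$ put $\chi_K(y)=y^\beta1\{y\in K\}$. By Besicovitch's theorem, a move is a relation exactly when it annihilates $\varphi'$ and every $\chi_K$. Let $\mathcal W$ be the space of functions
$$c_0+c_1^\top\varphi'+\sum_Kc_K\chi_K$$
with arbitrary coefficients. It is closed under pointwise limits, being the sum of a closed space and a finite-dimensional one. Its annihilator among finitely supported real vectors is defined by rational equations, after rescaling each $\chi_K$, and so is spanned by the relations. Hence $\mathcal H=\mathcal W$. The $\chi_K$ have disjoint supports, so truncating the sum over $K$ proves 3(3).

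**Strictness for the Poisson square root.** We have $\Sigma_*<\mathcal I$ because the function $y$ is not in $\mathcal H$. If $\Sigma_*=\Sigma$, some function $y-c_0-c_1\sqrt y$ would be orthogonal to every $\chi_K$. This is impossible, since it is positive throughout $K=\{kj^2:j\ge1\}$ when the squarefree integer $k$ is large.

**Assumption 4.** The algebraic case is Schmidt's theorem. For $e^{-y}$, divide $\sum_yu_y(z^y-1)$ by $z-1$ and apply Mahler's bound. Within a bounded set of tuples, those violating (1) with $c=1$ at a given $u$ have measure $O(|u|^{-r-k\varepsilon})$. The Borel–Cantelli lemma gives the claim for almost every $\varphi$.

## Appendix B Proofs of Technical Results

We use two results on networks.

**(N1)** A smooth function on a cube in $\mathbb R^D$ can be approximated to within $\varepsilon$ in $W^{1,\infty}$ by a network with $O\{\varepsilon^{-D/(j-1)}\log(1/\varepsilon)\}$ units, for any fixed $j\ge2$ (Gühring et al., 2020). Clipping the input to a large cube gives the form we need. Every smooth compactly supported function is uniformly within $1/n$ of a network with $o(n^\kappa)$ units and Lipschitz constant $O(1)$.

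**(N2)** A ReLU architecture with $W$ weights and $U$ units has pseudodimension $O(WU)$ (Bartlett et al., 2019), which here is $O(U^3)$. A uniformly bounded class of pseudodimension $P$, restricted to $M$ points, has an $\varepsilon$-net in the supremum norm of log-cardinality $O\{P\log(M/\varepsilon)\}$ (Anthony and Bartlett, 1999, Theorem 12.2).

Assumptions 1–2 hold throughout. They imply that the model is differentiable in quadratic mean, and that moments of functions of polynomial growth are smooth in $\theta$. They also give
$$|b(\theta)-b(\theta')|\ge c|\theta-\theta'|,\qquad \sum_y\frac{f_\theta(y)^2}{f_{\theta'}(y)}\le1+C|\theta-\theta'|^2,\tag{3}$$
the second for small $|\theta-\theta'|$. The map $b$ is an embedding near $\Theta$. By the tubular neighborhood theorem it has a smooth left inverse $\tau$ on a neighborhood of $b(\Theta)$.

Let $Z$ be independent of everything else, with density proportional to $e^{-|z|}$ on $\mathbb R^{d_s}$, and put $\widetilde S=S_n+\rho_nZ$. Then $\Pi_{\rho_n}(\cdot\mid\widetilde S)$ is the exact posterior given $\widetilde S$, as in Wilkinson (2013).

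Call a positive sequence $\rho_n=o(n^{-1/2})$ *coarse* if the following holds. For every finitely supported real $w$ with $w(1)=0$ and $w(\varphi)=0$, there are moves $v_n$, supported in a fixed finite set, with
$$v_n/\sqrt n\to w,\qquad v_n(\varphi)=o(n\rho_n).$$

We treat two cases together. In the *exact case*, $\rho_n=0$ and $\mathcal G=\mathcal H$. In the *coarse case*, $\rho_n$ is coarse and $\mathcal G=\mathrm{span}(1,\varphi)$.

For a conditional density $q$ and a matrix function $\Gamma$, put
$$\ell_q(\theta,s)=-\log q(\theta\mid s)+\frac d2\log\frac n{2\pi},\qquad 
\mathcal E(\Gamma)=\frac d2-\frac12\int\log\det\Gamma(\theta)\,p(\theta)\,d\theta .$$

### B.1 Lemmas

Fix an interior $\theta_0$ and write $f=f_{\theta_0}$. Norms and inner products of functions are those of $L^2(f)$. For $g$ of mean zero, let $P_g$ be the law of $n$ independent draws from
$$f_{g,n}=f\,\frac{\{1+g/(2\sqrt n)\}^2}{1+\|g\|^2/(4n)},$$
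and let $\widetilde P_g$ be the resulting law of $\widetilde S$. By Lemma 25.14 of van der Vaart (1998), under $P_0$,
$$\log\frac{dP_g}{dP_0}=\sqrt n\,\bar g-\tfrac12\|g\|^2+o_p(1).\tag{4}$$
In particular these laws are contiguous. The Hellinger affinity of $f_{g,n}$ and $f_{g',n}$ is at least $1-\|g-g'\|^2/(8n)+O(n^{-2})$, so
$$\limsup_n d_{\rm TV}(P_g,P_{g'})\le\|g-g'\|/2.\tag{5}$$

The first lemma identifies the perturbations that $\widetilde S$ cannot detect.

**Lemma 1.** *In both cases, $d_{\rm TV}(\widetilde P_g,\widetilde P_{g+u})\to0$ for all $g\in L^2(f)$ of mean zero and all $u\in L^2(f)$ orthogonal to $\mathcal G\cap L^2(f)$.*

*Proof.* Let $\mathcal U$ be the set of mean-zero $u$ for which the conclusion holds for every $g$. It is closed under addition and, by (5), under limits in $L^2(f)$.

Suppose that $v_n$ are moves supported in a finite set $F$, with $v_n/\sqrt n\to w$. Put $u=w/f$, and let $\mathbf c$ be the histogram of the sample. We claim that
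$$d_{\rm TV}\big(\text{law of }\mathbf c+v_n\text{ under }P_g,\ \text{law of }\mathbf c\text{ under }P_{g+u}\big)\to0.\tag{6}$$
Since $\sum_yv_{n,y}=0$, the multinomial formula gives
$$\frac{P_g(\mathbf c-v_n)}{P_g(\mathbf c)}=\prod_{y\in F}\frac{\mathbf c_y!}{(\mathbf c_y-v_{n,y})!\,\{nf_{g,n}(y)\}^{v_{n,y}}}.$$
Under $P_0$ write $\mathbf c_y=nf(y)+\sqrt n\,\xi_y$, where $\xi_y=O_p(1)$. For $j\asymp n$ and $v=O(\sqrt n)$ we have $\log\{j!/(j-v)!\}=v\log j-v^2/(2j)+o(1)$. The logarithm of the product is therefore
$$\sum_{y\in F}\Big[w_y\Big\{\frac{\xi_y}{f(y)}-g(y)\Big\}-\frac{w_y^2}{2f(y)}\Big]+o_p(1)=\sqrt n\,\bar u-\langle g,u\rangle-\tfrac12\|u\|^2+o_p(1).$$
By (4), $\log\{P_{g+u}(\mathbf c)/P_g(\mathbf c)\}$ has the same expansion. Thus $P_g(\mathbf c-v_n)/P_{g+u}(\mathbf c)\to1$ in probability under $P_0$, and by contiguity under $P_{g+u}$. The distance in (6) is the $P_{g+u}$-expectation of the positive part of one minus this ratio. This proves (6).

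Adding $v_n$ to $\mathbf c$ translates $\widetilde S$ by $v_n(\varphi)/n$. If this is zero, or is $o(\rho_n)$, the law of $\widetilde S$ changes by $o(1)$ in total variation. In either event $w/f\in\mathcal U$.

In the exact case, take $v_n=\lfloor x\sqrt n\rfloor v$ for a relation $v$ and real $x$. Then $\mathcal U$ contains the closed span of the functions $v/f$. This is the orthogonal complement of $\mathcal H\cap L^2(f)$, because $\langle v/f,\psi\rangle=v(\psi)$.

In the coarse case, $\mathcal U$ contains every finitely supported function orthogonal to $1$ and $\varphi$. These are dense in $\mathrm{span}(1,\varphi)^\perp$, since a dense subspace meets a closed subspace of finite codimension densely. ∎

**Lemma 2.** *Put $\widetilde\ell=\ell_{\pi_{\rho_n}}(\theta_0,\widetilde S)$. In both cases:*

*(a) For every interior $\theta_0$, $d_{\rm TV}\{\Pi_{\rho_n}(\cdot\mid\widetilde S),\mathcal N_{\mathcal G}\}=o_p(1)$ and*
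$$\widetilde\ell=\tfrac12\Delta_{\mathcal G}^\top\Sigma_{\mathcal G}^{-1}\Delta_{\mathcal G}-\tfrac12\log\det\Sigma_{\mathcal G}+o_p(1).$$

*(b) We have $\liminf\mathbb E\widetilde\ell\ge\mathcal E(\Sigma_{\mathcal G})$. The average of $N\to\infty$ independent copies of $\widetilde\ell$, with parameters drawn from the prior, is at least $\mathcal E(\Sigma_{\mathcal G})-o_p(1)$.*

*Proof.* (a) There is a function $\widetilde\Delta$ of $\widetilde S$ with $\widetilde\Delta=\Delta_{\mathcal G}+o_p(1)$. In the exact case take $\Delta_{\mathcal G}$ itself, by the definition of $\mathcal H$. In the coarse case take $\sqrt n\,B^\top V^{-1}\{\widetilde S-b(\theta_0)\}$.

Let $\Lambda_n(h)$ be the likelihood ratio of $\widetilde S$ for $\theta_0+h/\sqrt n$ against $\theta_0$. For fixed $M$ put
$$e_n(h)=\exp\big(h^\top\widetilde\Delta-\tfrac12h^\top\Sigma_{\mathcal G}h\big),\qquad 
D_n=\{|\widetilde\Delta|\le M,\ \sqrt n\,|\widetilde S-b(\theta_0)|\le M\}.$$
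By differentiability in quadratic mean, the law of the sample at $\theta_0+h/\sqrt n$ is within $o(1)$ of $P_{h^\top\nabla\log f}$ in total variation. By Lemma 1, the law of $\widetilde S$ is then within $o(1)$ of $\widetilde P_{h^\top\sigma_{\mathcal G}}$.

The ratio $dP_{h^\top\sigma_{\mathcal G}}/dP_0$ equals $e_n(h)+o_p(1)$ by (4), and is uniformly integrable by contiguity. The variable $e_n(h)$ is bounded on $D_n$. Conditioning on $\widetilde S$ therefore gives
$$E_{\theta_0}1_{D_n}|\Lambda_n(h)-e_n(h)|\to0\qquad\text{for each }h.$$
The moments of $\sqrt n\{\widetilde S-b(\theta)\}$ under $P_\theta$ are uniformly bounded. By (3) and Markov's inequality, whenever $\theta_0+h/\sqrt n\in\Theta$,
$$E_{\theta_0}1_{D_n}\Lambda_n(h)=P_{\theta_0+h/\sqrt n}(D_n)\le C\min(1,|h|^{-2d}).$$
Let $p_n(h)=p(\theta_0+h/\sqrt n)/p(\theta_0)$, with $p=0$ outside $\Theta$. Dominated convergence gives $E_{\theta_0}1_{D_n}\int|\Lambda_np_n-e_n|\,dh\to0$. Since $M$ is arbitrary, the integral is $o_p(1)$.

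The posterior density of $h$ is $\Lambda_np_n/\int\Lambda_np_n$, and its value at zero is $1/\int\Lambda_np_n$. Both claims follow from
$$\int e_n\,dh=(2\pi)^{d/2}(\det\Sigma_{\mathcal G})^{-1/2}\exp\big(\tfrac12\widetilde\Delta^\top\Sigma_{\mathcal G}^{-1}\widetilde\Delta\big).$$

(b) Let $\widetilde g_\theta$ be the likelihood of $\widetilde S$, and let $D$ be the part of $\Theta$ within $n^{-1/2}$ of $\theta_0$. Its volume satisfies $|D|\ge cn^{-d/2}$. By the Cauchy–Schwarz inequality,
$$\pi_{\rho_n}(\theta_0\mid\widetilde S)\le\frac{C}{\int_D\widetilde g_\theta/\widetilde g_{\theta_0}\,d\theta}\le\frac C{|D|^2}\int_D\frac{\widetilde g_{\theta_0}}{\widetilde g_\theta}\,d\theta .$$
The last integrand has $P_{\theta_0}$-expectation at most $(1+C/n)^n$, by (3) and data processing for the $\chi^2$ divergence. Hence $\mathbb Ee^{-\widetilde\ell}\le C$, and $\min(\widetilde\ell,M)$ has bounded second moment for each $M$. By (a), $\widetilde\ell$ converges in law to a variable of mean $\mathcal E(\Sigma_{\mathcal G})$. Apply uniform integrability and Chebyshev's inequality to $\min(\widetilde\ell,M)$, and let $M\to\infty$. ∎

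The next lemma shows which tolerances are coarse.

**Lemma 3.** *(a) Let $n^{-1/2-a}\le\rho_n=o(n^{-1/2})$. Under Assumption 3, $\rho_n$ is coarse for every $a$. Under Assumption 4, it is coarse if $a<r/(2d_s)$.*

*(b) Under Assumption 3, for every $A$ there is $A'$ such that*
$$\sup_{\theta,x}P_\theta(|S_n-x|\le n^{-A'})=O(n^{-A}).$$

*Proof.* Take moves $v^1,\dots,v^r$ as in Assumption 3(1). Under Assumption 4, take $v^j=1_{\{j\}}-1_{\{0\}}$, $\varphi''=\varphi$ and $k=d_s$. Let $\Gamma$ be the matrix with columns $v^j(\varphi'')$.

(a) For large $H$, the convex body
$$\mathcal C=\{z\in\mathbb R^r:|z|\le H,\ |\Gamma z|\le H^{-(r-k)/k}\}$$
has volume at least $c$. Let $\mu_1\le\dots\le\mu_r$ be its successive minima with respect to $\mathbb Z^r$. By (1), $\mu_1\ge H^{-\eta}$ for each $\eta>0$ and all large $H$. Minkowski's second theorem, $\mu_1\cdots\mu_r\,\mathrm{vol}(\mathcal C)\le2^r$, then gives $\mu_r\le CH^{(r-1)\eta}$. Every point of $\mathbb R^r$ lies in $\mathbb Z^r+r\mu_r\mathcal C$.

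Apply this to a bounded solution of $\Gamma z=x$. For each $\varepsilon>0$, all $x$ in a given bounded set and all large $H$, we obtain $u\in\mathbb Z^r$ with
$$|u|\le H^{1+\varepsilon},\qquad|\Gamma u-x|\le H^{-(r-k)/k+\varepsilon}.\tag{7}$$

Let $w$ be as in the definition of coarseness. The equations $w(1)=0$ and $w(\varphi')=0$ have integer coefficients. So there is a move $v_n^0$ that annihilates $\varphi'$, is supported in the support of $w$, and is within $O(1)$ of $\sqrt n\,w$. Then $x=v_n^0(\varphi'')$ is bounded.

Use (7) with $H=n^{1/2-\varepsilon}$, and put $v_n=v_n^0-\sum_ju_jv^j$. We get $v_n/\sqrt n\to w$ and
$$|v_n(\varphi)|/n\le n^{-1/2-r/(2k)+O(\varepsilon)}.$$
This is $o(\rho_n)$ if $a<r/(2k)$ and $\varepsilon$ is small. Under Assumption 3, $r$ can be arbitrarily large.

(b) Take $r>2A$. Let $F$ be the union of the supports of the $v^j$, put $m=|F|$, and condition on the counts outside $F$. Except with exponentially small probability, the counts on $F$ are then multinomial with at least $cn$ trials. Each value has probability at most $Cn^{-(m-1)/2}$. They lie within $T=\sqrt n\log n$ of their mean, except with probability smaller than any power of $1/n$.

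Partition these values into cosets of the rank-$r$ lattice generated by the $v^j$. By (1), distinct histograms in one coset have summaries at least $cn^{-r-1}$ apart. With $A'=r+2$, each coset thus contributes at most one value to the event.

A coset that meets the ball of radius $T$ has at least $cT^r$ points in the ball of radius $2T$. The latter contains at most $CT^{m-1}$ integer vectors with the given sum. So at most $CT^{m-1-r}$ cosets contribute, and the probability is $O\{n^{-r/2}(\log n)^m\}$. ∎

We now construct the networks. The next lemma is a quantitative form of Kronecker's theorem that allows relations. It uses the classical peak-function argument; see Gonek and Montgomery (2016).

**Lemma 4.** *Let $\alpha_1,\dots,\alpha_r\in\mathbb R^k$ and $0<\eta<1/2$. Put $J=\lceil C_0r\log(2r/\eta)\rceil$, where $C_0$ is a large absolute constant, and $H=J\lceil1/\eta\rceil$. Suppose that every nonzero value of $|\sum_ju_j\alpha_j|$, for integers $|u_j|\le H$, is at least $\delta>0$. Let $z\in\mathbb R^r$ satisfy $u^\top z=0$ whenever $u\in\mathbb Z^r$ and $\sum_ju_j\alpha_j=0$. Then there is $t\in\mathbb R^k$ with*
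$$|t|\le C_kJ/\delta,\qquad\mathrm{dist}(t^\top\alpha_j-z_j,\mathbb Z)\le\eta\quad(1\le j\le r).$$

*Proof.* Let $M=\lceil1/\eta\rceil$ and
$$F(x)=\prod_{j=1}^r\Big(\frac{\sin\pi Mx_j}{M\sin\pi x_j}\Big)^{2J}=\sum_{|u|_\infty\le H}c_ue^{2\pi iu^\top x}.$$
Then $0\le F\le1$, and $F(x)\le4^{-J}$ if some $x_j$ is further than $\eta$ from $\mathbb Z$. The coefficients are nonnegative and sum to one. Since $F\ge0$, the largest is $c_0$. Thus $c_0\ge(2H+1)^{-r}>3\cdot4^{-J}$ when $C_0$ is large.

Let $t$ be centered Gaussian with covariance $J/\delta^2$ times the identity. Then
$$E\,F\big((t^\top\alpha_j-z_j)_j\big)=\sum_uc_u\cos(2\pi u^\top z)\exp\Big(-\frac{2\pi^2J}{\delta^2}\Big|\sum_ju_j\alpha_j\Big|^2\Big).$$
The terms with $\sum_ju_j\alpha_j=0$ contribute at least $c_0$. The others contribute at least $-4^{-J}$ in total. So the expectation exceeds $2\cdot4^{-J}$. For suitable $C_k$, the event $|t|>C_kJ/\delta$ has probability at most $4^{-J}$. Hence $F>4^{-J}$ at some $t$ outside this event. ∎

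Fix $R=\lceil K\log n\rceil$, with $K$ so large that $\sup_\theta P_\theta(\max_iy_i>R)=O(n^{-3})$. A *decoder* for $\psi$ is a sequence of networks $\widehat x$ with $o(n^\kappa)$ units such that
$$\sup_\theta P_\theta\{|\widehat x(S_n)-\bar\psi|>1/n\}=O(n^{-3}).$$
The identity map is a decoder for $\varphi$.

**Lemma 5.** *(a) Under Assumption 3, every finite vector of functions of polynomial growth in $\mathcal H$ has a decoder.*

*(b) Under Assumption 4, if $a>r/(2d_s)$, every finite vector of functions on $\mathcal Y$ has a decoder with Lipschitz constant $o(n^a)$.*

*Proof.* The function $\mathrm{tri}(x)=\mathrm{dist}(x+\frac14,\mathbb Z)-\frac14$ has period one and equals $x$ on $[-\frac14,\frac14]$. For $j\ge0$, the fold $x\mapsto2^{j-1}-|x-2^{j-1}|$ maps $[0,2^j]$ onto $[0,2^{j-1}]$ and preserves distance to $\mathbb Z$. Compose an absolute value with successive folds. This gives a 1-Lipschitz network with $O(\log X)$ units that equals $\mathrm{tri}$ on $[-X,X]$. Below, $\alpha_y=\varphi(y)-\varphi(0)$.

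(a) It suffices to treat one coordinate $\psi$. Apply Lemma 4 to $\alpha_1,\dots,\alpha_R$, with $\eta=n^{-4}$ and $z_y=\{\psi(y)-\psi(0)\}/n^2$. The condition on $z$ holds because $\psi\in\mathcal H$. Here $H$ is polynomial in $n$, so Assumption 3(2) gives $|t|\le\exp(Cn^{\varepsilon K}\log n)$ for each $\varepsilon>0$.

If $\max_iy_i\le R$, summing over the observations gives
$$nt^\top\{S_n-\varphi(0)\}\equiv\frac{\bar\psi-\psi(0)}n+O(n^{-3})\pmod1.$$
The right side tends to zero, since $\psi$ has polynomial growth. Therefore
$$\psi(0)+n\,\mathrm{tri}\big[nt^\top\{S_n-\varphi(0)\}\big]=\bar\psi+O(n^{-2}).$$
The left side needs $O(n^{\varepsilon K}\log n)$ units. Take $\varepsilon<\kappa/K$.

(b) Every $\bar\psi$ is affine in the vector $x$ of relative frequencies of $1,\dots,r$, so it suffices to recover $x$ exactly. Put $\gamma=n^{-1/2-\varepsilon}$. For each $j\le r$, apply Lemma 4 with $\eta=\gamma/(2r)$ and with $z$ equal to $\gamma$ times the $j$th unit vector. By (1), we obtain vectors $t_j$ and a matrix $M$ such that
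$$|t_j|\le n^{(r-d_s)/(2d_s)+O(\varepsilon)},\qquad t_j^\top\alpha_y\equiv\gamma M_{jy}\pmod1,\qquad\|M-\mathrm{Id}\|\le\tfrac12 .$$
Let $T$ have rows $t_j^\top$. Then $nT\{S_n-\varphi(0)\}\equiv n\gamma Mx$ modulo $\mathbb Z^r$.

Apply (N1) to $s\mapsto(f_{\tau(s)}(y))_{1\le y\le r}$, multiplied by a cutoff equal to one near $b(\Theta)$. This gives a network $\widetilde x$ with Lipschitz constant $O(1)$. By Hoeffding's inequality, $|x-\widetilde x(S_n)|\le Cn^{-1/2}\log n$ outside an event of probability $O(n^{-3})$. Then $n\gamma M\{x-\widetilde x(S_n)\}\to0$. Consequently
$$\widehat x(s)=\widetilde x(s)+\frac1{n\gamma}M^{-1}\,\mathrm{tri}\big[nT\{s-\varphi(0)\}-n\gamma M\widetilde x(s)\big],$$
with $\mathrm{tri}$ applied coordinatewise, equals $x$ at $s=S_n$. It needs $O(\log n)$ further units. Its Lipschitz constant is $O(1+\|T\|/\gamma)\le n^{r/(2d_s)+O(\varepsilon)}$. Take $\varepsilon$ small. ∎

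**Lemma 6.** *Let $\psi$ be a vector of functions of polynomial growth, with first block $\varphi$ and nonsingular variance. Let $\Sigma_\psi$ be its Godambe information. Suppose $\psi$ has a decoder with Lipschitz constant at most $L'\ge1$. Then for large $n$ there is $q\in\mathcal Q(\lceil n^\kappa\rceil,CL')$ with*
$$\mathbb E\,\ell_q(\theta_0,S_n)^2=O(1),\qquad\mathbb E\,\ell_q(\theta_0,S_n)\to\mathcal E(\Sigma_\psi).$$

*Proof.* Define $b_\psi,B_\psi,V_\psi$ as for $\varphi$, and put $G=\Sigma_\psi^{-1}B_\psi^\top V_\psi^{-1}$. For $x$ near $b_\psi(\Theta)$, with first block $s$, let
$$m^\circ(x)=\tau(s)+G\{\tau(s)\}\,[x-b_\psi\{\tau(s)\}],\qquad\Omega^\circ(x)=\Sigma_\psi\{\tau(s)\}.$$
Use a cutoff to extend these to smooth compactly supported functions. At $x=b_\psi(\theta)$ we have $m^\circ=\theta$ and $\Omega^\circ=\Sigma_\psi(\theta)$. The derivative of $m^\circ$ there is $G(\theta)$, because $GB_\psi=\mathrm{Id}$.

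Approximate $(m^\circ,\Omega^\circ)$ by (N1), compose with the decoder, and clip as in Definition 3. Call the outputs $m,\Omega$. Then $|m-\theta_0|$ is bounded, and is at most $C|\bar\psi-b_\psi(\theta_0)|+C/n$ outside an event of probability $O(n^{-3})$. Hence $\mathbb E\,n^2|m-\theta_0|^4=O(1)$. Since
$$\ell_q=\tfrac n2(\theta_0-m)^\top\Omega(\theta_0-m)-\tfrac12\log\det\Omega,\tag{8}$$
the first claim follows.

At interior $\theta_0$, the delta method gives $\sqrt n(m-\theta_0)\Rightarrow N(0,\Sigma_\psi^{-1})$. Also $\Omega\to\Sigma_\psi$ in probability, because $\Sigma\le\Sigma_\psi\le\mathcal I$ and so clipping leaves $\Sigma_\psi$ unchanged. Uniform integrability gives the second claim. ∎

The last lemma handles training. Its final step is the affinity argument of Barron and Cover (1991), applied to $\widetilde S$.

**Lemma 7.** *Take $U,N$ as in Theorem 2. Consider the exact case, or the coarse case with $\sqrt nL\rho_n\le n^{-\varepsilon}$ for some $\varepsilon>0$. Suppose that for every $\eta>0$ there are $q\in\mathcal Q(U,L)$, for large $n$, with $\mathbb E\ell_q(\theta_0,S_n)^2=O(1)$ and $\limsup\mathbb E\ell_q(\theta_0,S_n)\le\mathcal E(\Sigma_{\mathcal G})+\eta$. Then*
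$$\mathbb E\,d_{\rm TV}\{\widehat Q_N(\cdot\mid S_n),\mathcal N_{\mathcal G}\}\to0 .$$

*Proof.* For the proof only, attach an independent copy of $Z$ to each training pair. Write $\mathbb P_N$ for the training average and $\widehat q$ for the density of $\widehat Q_N$. Chebyshev's inequality and Definition 3 give
$$\mathbb P_N\,\ell_{\widehat q}(\theta,S)\le\mathcal E(\Sigma_{\mathcal G})+o_p(1).\tag{9}$$

Call a draw *regular* if $\max_iy_i\le R$ and $|Z|\le\log^2n$. Irregular draws have probability $O(n^{-3})$. Regular draws have summaries in a fixed set of at most $(n+1)^{R+1}$ points. Coordinatewise clipping does not increase pseudodimension, and eigenvalue clipping is nonexpansive. So (N2) gives a nonrandom subset $\mathcal Q_0\subset\mathcal Q(U,L)$ that approximates every $(m,\Omega)$ to within $C/n$ on these points, with
$$\log|\mathcal Q_0|=O(U^3\log^2n)=o(N).$$

Let $q'\in\mathcal Q_0$ approximate $\widehat q$. On a regular draw, the parameters $(m',\Omega')$ of $q'(\cdot\mid\widetilde S)$ and $(m,\Omega)$ of $\widehat q(\cdot\mid S)$ satisfy
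$$\sqrt n\,|m'-m|+\|\Omega'-\Omega\|\le\eta_n,$$
for a nonrandom $\eta_n\to0$. In the coarse case this uses the Lipschitz bound on $q'$. By (8), on such draws,
$$\ell_{q'}(\theta,\widetilde S)\le\ell_{\widehat q}(\theta,S)+C\eta_n\{C+\ell_{\widehat q}(\theta,S)\},\qquad 
d_{\rm TV}\{q'(\cdot\mid\widetilde S),\widehat q(\cdot\mid S)\}\le C\eta_n.\tag{10}$$
All losses in $\mathcal Q(U,L)$ are $O(n)$, so irregular draws contribute $o_p(1)$ to their averages. Combining (9), (10) and Lemma 2(b),
$$\mathbb P_N\{\ell_{q'}(\theta,\widetilde S)-\widetilde\ell\}\le o_p(1).\tag{11}$$

For fixed $q$, define the mean affinity
$$\mathcal A(q)=\mathbb E\int\{q(\theta\mid\widetilde S)\,\pi_{\rho_n}(\theta\mid\widetilde S)\}^{1/2}d\theta .$$
The variable $\exp[-\frac N2\mathbb P_N\{\ell_q(\theta,\widetilde S)-\widetilde\ell\}]$ has mean $\mathcal A(q)^N$. By Markov's inequality and a union bound, with probability at least $1-1/n$, every $q\in\mathcal Q_0$ satisfies
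$$-2\log\mathcal A(q)\le\mathbb P_N\{\ell_q(\theta,\widetilde S)-\widetilde\ell\}+\frac{2\log(n|\mathcal Q_0|)}N .$$
With (11), this gives $\mathcal A(q')\to1$ in probability. Given the training data, the expected total variation between $q'(\cdot\mid\widetilde S)$ and $\Pi_{\rho_n}(\cdot\mid\widetilde S)$ is at most $[2\{1-\mathcal A(q')\}]^{1/2}$. Now apply (10) to the observed data, and use Lemma 2(a). ∎

### B.2 Proofs of main results

**Proof of Theorem 1.** This is Lemma 2(a) in the exact case. ∎

**Proof of Theorem 2.** (a) Consider the functions of polynomial growth in $\mathcal H$, with squared norm $\sum_y\psi(y)^2e^{-cy}$, where $c$ is as in Assumption 1. This space is separable, and its norm dominates every $L^2(f_\theta)$ norm. Take a dense sequence $\psi_1,\psi_2,\dots$, and discard terms that lie in the span of $1$, $\varphi$ and their predecessors.

By Assumption 3(3), the Godambe information of $\psi=(\varphi,\psi_1,\dots,\psi_j)$ increases to $\Sigma_*(\theta)$ with $j$, for every $\theta$. By dominated convergence, $\mathcal E(\Sigma_\psi)$ decreases to $\mathcal E(\Sigma_*)$. Lemmas 5(a) and 6 now verify the hypothesis of Lemma 7 in the exact case.

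(b) By Lemma 3(a), $\rho_n=n^{-A-1}$ is coarse. Apply Lemma 6 with $\psi=\varphi$ and the identity decoder. The resulting $q$ has bounded Lipschitz constant, so it lies in $\mathcal Q(U,L)$ for large $n$. Apply Lemma 7 in the coarse case. ∎

**Proof of Theorem 3.** Take $\rho_n=n^{-A-1}$, which is coarse. The bounds below are uniform over kernels satisfying (2), so we may take $Q_n$ nonrandom. By (2),
$$\mathbb E\,d_{\rm TV}\{Q_n(\cdot\mid S_n),Q_n(\cdot\mid\widetilde S)\}\to0.\tag{12}$$

Put $W(\theta)=\log\{\pi(\theta\mid S_n)/\pi_{\rho_n}(\theta\mid\widetilde S)\}$ on $\Theta$, and $W=-\infty$ elsewhere. Since $\pi_{\rho_n}(\theta\mid\widetilde S)=\mathbb E\{\pi(\theta\mid S_n)\mid\widetilde S\}$ for every $\theta$, we have $\mathbb E\int e^{W}dQ_n(\cdot\mid\widetilde S)\le1$. By (12), for fixed $M$,
$$\mathbb E\int e^{\min(W,M)}\,dQ_n(\cdot\mid S_n)\le1+o(1).$$
The variational inequality $\mathrm{KLD}(P\|Q)\ge E_Pg-\log E_Qe^g$ therefore gives
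$$\mathbb E\,\mathrm{KLD}\{\Pi(\cdot\mid S_n)\|Q_n(\cdot\mid S_n)\}\ge\mathbb E\min\{W(\theta_0),M\}-o(1).$$
Lemma 2(a), used in both cases, shows that
$$W(\theta_0)=\tfrac12\Delta^\top\Sigma^{-1}\Delta-\tfrac12\Delta_*^\top\Sigma_*^{-1}\Delta_*+\tfrac12\log\frac{\det\Sigma_*}{\det\Sigma}+o_p(1).$$
This converges in law to a variable of mean $\mathfrak D$. Its negative part is uniformly integrable, since $\mathbb Ee^{-W(\theta_0)}\le1$. Letting $n\to\infty$ and then $M\to\infty$ proves the lower bound.

For attainment, take the $q$ used in the proof of Theorem 2(b). It satisfies (2) with constant $O(\sqrt n)$. By Lemmas 6 and 2(b), its expected divergence is at most $\mathcal E(\Sigma)-\mathcal E(\Sigma_*)+o(1)=\mathfrak D+o(1)$.

Finally, let $\delta_n=\mathbb E\,d_{\rm TV}\{\Pi(\cdot\mid S_n),Q_n(\cdot\mid\widetilde S)\}$. Conditioning on $\widetilde S$ and using convexity gives $\mathbb E\,d_{\rm TV}\{\Pi_{\rho_n}(\cdot\mid\widetilde S),Q_n(\cdot\mid\widetilde S)\}\le\delta_n$. By the triangle inequality and Lemma 2(a),
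$$2\delta_n+o(1)\ge\mathbb E\,d_{\rm TV}(\mathcal N_n^*,\mathcal N_n)\ge\int\inf_xd_{\rm TV}\{N(x,\Sigma_*^{-1}),N(0,\Sigma^{-1})\}\,p(\theta)\,d\theta .$$
The right side is positive if $\mathfrak D>0$. Apply (12). ∎

**Proof of Theorem 4.** Suppose $a<r/(2d_s)$. For NPE, choose $a'$ strictly between these numbers. By Lemma 3(a), $n^{-1/2-a'}$ is coarse, and the proof of Theorem 2(b) applies with this sequence.

For ABC, $\rho$ is coarse, so Lemma 2(a) gives the limit of $\Pi_\rho(\cdot\mid\widetilde S)$. It remains to replace $\widetilde S$ by $S_n$. The ABC likelihoods at these two points have ratio between $e^{-|Z|}$ and $e^{|Z|}$, so the posteriors are within $2|Z|$ in total variation. By independence, for every $\eta>0$,
$$P(|Z|\le\eta)\,P_{\theta_0}\big[d_{\rm TV}\{\Pi_\rho(\cdot\mid S_n),\mathcal N_n\}>3\eta\big]\le P_{\theta_0}\big[d_{\rm TV}\{\Pi_\rho(\cdot\mid\widetilde S),\mathcal N_n\}>\eta\big]\to0.\tag{13}$$

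Now suppose $a>r/(2d_s)$. For NPE, extend $\varphi$ to $\psi$ so that $(1,\psi)$ is a basis of the functions on $\mathcal Y$. Then $\Sigma_\psi=\mathcal I=\Sigma_*$. Apply Lemmas 5(b), 6 and 7 in the exact case.

For ABC, let $\nu$ be the prior predictive mass function of the histogram, and let $\mathbf c$ be the observed histogram. The ABC posterior is a mixture of the posteriors given $\mathbf c'$, with weights proportional to
$$\nu(\mathbf c')\exp\{-|S(\mathbf c')-S(\mathbf c)|/\rho\}.$$
Call a histogram *typical* if it is within $\sqrt n\log n$ of $nf_\theta$ for some $\theta\in\Theta$. By Hoeffding's inequality, atypical histograms have total probability smaller than any power of $1/n$, uniformly in $\theta$.

If two typical histograms have summaries within $n^{-1/2}$, then by (3) they differ by $O(\sqrt n\log n)$. By (1), distinct typical histograms therefore have summaries at least $n^\varepsilon\rho$ apart, for some $\varepsilon>0$. So when $\mathbf c$ is typical, the total unnormalized weight of all $\mathbf c'\ne\mathbf c$ is smaller than any power of $1/n$.

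There are at most $(n+1)^r$ histograms, so $P_{\theta_0}(\mathbf c)\ge n^{-r-1}$ with probability tending to one. The scores are bounded, so $P_\theta(\mathbf c)\ge cP_{\theta_0}(\mathbf c)$ when $|\theta-\theta_0|\le1/n$. Hence $\nu(\mathbf c)\ge cn^{-r-1-d}$, and the normalized weight of $\mathbf c$ tends to one. As there are no nonzero relations, the posterior given $\mathbf c$ is $\Pi(\cdot\mid S_n)$. Theorem 1 completes the proof. ∎

**Proof of Theorem 5.** (a) The acceptance probability is at most $\sup_{\theta,x}P_\theta(|S_n-x|\le n\rho_n)+e^{-n}$. By Lemma 3(b), applied with exponent $A+1$, there is $A'$ such that $n\rho_n>n^{-A'}$ for all large $n$. By Lemma 3(a), $\rho_n$ is coarse. The result follows from Lemma 2(a) and (13).

(b) The gradient of $\log\widehat q_N(s\mid\theta)$ in $s$ is a weighted average of the vectors $-V_j^{-1}(s-\mu_j)$. On $|s|\le n$ its norm is at most $n^A(n+n^A)$, uniformly in $\theta$. If two log-likelihoods differ uniformly by at most $\eta$, their posteriors are within $2\eta$ in total variation. Thus (2) holds with a larger exponent, and Theorem 3 applies. ∎
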